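# On the Density of Strong Lottery Tickets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Strong Lottery Ticket Hypothesis (SLTH) asserts that a random ReLU network can be pruned to approximate any sufficiently small target, and width of order $\log(1/\varepsilon)$ suffices for error $\varepsilon$. Natale et al. asked how the required width depends on the fraction $\alpha$ of weights that is pruned. Their bounds depend on $\alpha$ through the entropy $H_2(\alpha)$, and are polylogarithmic in $1/\varepsilon$ for every fixed $\alpha$.

We determine how far this entropy law extends towards dense tickets. At every depth we find an explicit threshold $\alpha^*$: pruning exactly a fraction $\alpha$ requires width $\Theta(\log(1/\varepsilon))$ if $\alpha>\alpha^*$, and at least polynomial width if $\alpha<\alpha^*$. Polynomial width suffices in deep networks. Two-layer networks have a second threshold, below which no width suffices. We also show that logarithmic width is impossible when every neuron keeps a fixed fraction of its inputs, and at least two of them. The main tool is a bound on the probability that a fixed mask succeeds, valid for fully connected networks of any depth and any hidden widths.

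## 1 Introduction

The Lottery Ticket Hypothesis [2] says that a large random network contains a sparse subnetwork that trains well. Its strong form [3] says that some subnetwork is already accurate without training. Malach et al. [4] proved the strong form with an overparameterization polynomial in $1/\varepsilon$, and this was soon reduced to a logarithm [5, 6]. Natale, Ferré, Giambartolomei, Giroire and Mallmann-Trenn [1] then quantified the sparsity of the ticket.

**Theorem 1 (Informal summary of [1]).** *An overparameterization of $\mathrm{polylog}(1/\varepsilon)/H_2(\alpha)$ suffices for tickets of sparsity at least $\alpha$, where $H_2$ is the binary entropy. An overparameterization of order $\log(1/\varepsilon)/H_2(\alpha)$ is necessary for tickets of sparsity exactly $\alpha$, for densities $1-\alpha$ up to about $0.84$.*

The upper bound comes from the Random Fixed-Size Subset Sum (RFSS) problem, and two features of that problem suggest that more should be true. First, the RFSS theorem holds for subsets of any fixed density below one [1, remark after Theorem 2]. Second, it selects the same number of terms for every target value, which [1] proposes as a source of uniformly structured tickets. This leads to the following question.

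> Does logarithmic width still suffice if exactly a fraction $\alpha$ of the weights is pruned, or if every neuron has to keep the same fraction of its inputs?

Counting gives no obstruction, since both requirements leave exponentially many masks.

### 1.1 Our Contribution

Consider targets with $\ell$ layers of width $d\ge2$. As in [1, 4, 5], the random network has $2\ell$ layers, alternately wide and narrow. We give each narrow hidden layer one spare neuron. Put
$$\alpha^*=\frac{d-1}{2\ell(d+1)-2}.$$
Theorem 3 gives the width needed for sparsity exactly $\alpha$, as $\varepsilon\to0$.

| Required width | $\ell=1$ | $\ell\ge2$ |
|---|---|---|
| $\Theta(\log(1/\varepsilon))$ | $\alpha>\frac{d-1}{2d}$ | $\alpha>\alpha^*$ |
| $(1/\varepsilon)^{\Theta(1)}$ | $\frac{d-3}{2d}<\alpha<\frac{d-1}{2d}$ | $0<\alpha<\alpha^*$ |
| no width suffices | $\alpha<\frac{d-3}{2d}$ | does not occur |

The threshold $\alpha^*$ is exactly the cost of the preprocessing step in [1, 5], which leaves each first-layer neuron with a single input. Corollary 2 shows that, at subpolynomial size, no pruning strategy avoids this cost, whatever the hidden widths. Theorem 4 shows that all other pruning can be made negligible.

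For uniform tickets the answer is negative (Corollary 3). In the architecture of [1], keeping a fixed fraction of every neuron's inputs, and at least two of them, forces polynomial width at every fixed depth.

**Organization of the paper.** Section 2 discusses earlier work. Section 3 proves the bound for a fixed mask. Section 4 derives the thresholds and the result on uniform tickets. Sections 5 and 6 give open problems and limitations. The appendices contain the constructions and the two-layer lower bound.

## 2 Related Work

The link between pruning and random subset sums [7] is due to Pensia et al. [5]. Kumar and Natale [8] recently gave a common treatment of continuous and quantized weights. The lower bounds in [1, 5] compare the number of masks with a packing number of the target class, so they cannot grow faster than $\log(1/\varepsilon)$.

The closest lower bound to ours is that of Ferré et al. [9]. They show that pruning whole neurons from a network with one hidden layer is exponentially less efficient than pruning weights. They take a union bound over subnetworks and track the breakpoints of a fixed subnetwork along lines. Our proof shares this outline. It differs in allowing arbitrary weight masks and arbitrarily many later layers, which might repair the breakpoints of the first. It also locates an exact threshold.

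Otsuka et al. [10] study tickets that must contain a randomly chosen set of frozen weights. Christopherson et al. [11] identify prescribed layerwise densities as a practical obstacle, and remove it by padding layers with zeros. We use a similar padding to reach an exact sparsity.

Several ingredients come from elsewhere. We count linear pieces as in [13] and activation patterns as in [14]. Keeping a ReLU linear by means of a large bias is a standard device. The two-layer results adapt the spherical-harmonic lower bound for zonoids of Bourgain, Lindenstrauss and Milman [15], the cell-by-cell construction of Bourgain and Lindenstrauss [16], and the power-series method used for neural kernels in [17].

## 3 The Excess of a Ticket

Let $\sigma$ be the ReLU. Norms are Euclidean for vectors and spectral for matrices. In this section
$$g(x)=M_L\,\sigma(M_{L-1}\cdots\sigma(M_1x))$$
has $L\ge2$ layers, $d\ge2$ inputs, $d$ outputs, and arbitrary hidden widths, the first of which is $n$. Its $m\geq 4$ weights are independent and Uniform$[-1,1]$.

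A *mask* $S$ is a set of retained weights, and $g_S$ is the pruned network. The *sparsity* of $S$ is $1-|S|/m$. We call $S$ an *$\varepsilon$-ticket* for $f$ if $\|g_S(x)-f(x)\|\le\varepsilon$ whenever $\|x\|\le1$.

**Definition 1 (excess).** Suppose that neuron $i$ of the first hidden layer keeps $s_i$ incoming weights and loses $p_i$ outgoing weights. Set
$$e_i=\max\{0,\ \min\{s_i-1,\ d-p_i\}\},\qquad e(S)=\sum_{i=1}^n e_i .$$

A neuron with two or more inputs bends along a random hyperplane. If it loses fewer than $d$ outputs, it stays connected to at least one of the $d$ channels needed to carry a signal of full rank. The excess counts constraints that must then be met by chance.

We use a single target. Let
$$u=d^{-1/2}(1,\dots,1)^\top,\qquad T=\tfrac12\big(uu^\top+\varepsilon^{1/3}I\big),$$
and let $f^*$ be either $x\mapsto Tx$ or $x\mapsto\sigma(Tx)$. Note that $\|T\|\le1$.

**Theorem 2.** *If $0<\varepsilon\le m^{-120L}$, then every fixed mask $S$ satisfies*
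$$\Pr\big(S\text{ is an $\varepsilon$-ticket for }f^*\big)\le\varepsilon^{e(S)/120}.$$

*Remark.* The proof is unchanged if $g$ is multiplied by a fixed positive constant. By homogeneity, the theorem therefore holds under any fixed rescaling of the layers, including He scaling.

The bound in [1] says that the entropy of the mask must pay for the dimension of the target class. Our first corollary says that it must also pay for the excess of the ticket.

**Corollary 1.** *Let $\varepsilon\le m^{-120L}$. With probability at least $1-\frac1{m+1}$, every $\varepsilon$-ticket $S$ for $f^*$ satisfies*
$$e(S)\log_2\frac1\varepsilon\le120\Big(mH_2\Big(\frac{|S|}m\Big)+2\log_2(m+1)\Big).$$

*Proof.* There are at most $2^{mH_2(k/m)}$ masks of size $k$. Each one that violates the inequality succeeds with probability at most $2^{-mH_2(k/m)}(m+1)^{-2}$. Sum over these masks and over $0\le k\le m$. ∎

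**Corollary 2.** *Let $\eta\in(0,1)$. Suppose that, with probability at least $1/2$, some $\varepsilon$-ticket for $f^*$ prunes at most $(1-\eta)(d-1)n$ weights. Then*
$$m\ge(1/\varepsilon)^{\min\{1/(120L),\ \eta/360\}}.$$

*Proof.* We have $e_i\ge(d-1)-(d-s_i)-p_i$, so each such mask has excess at least $\eta(d-1)n$. There are at most $m^{2(d-1)n}$ such masks. If the conclusion fails, then Theorem 2 applies and $\varepsilon^{\eta/120}\le m^{-3}$. The probability that any of them succeeds is then at most $m^{-(d-1)n}\le1/4$. ∎

### 3.1 Proof of Theorem 2

Assume $e=e(S)\ge1$ and put $\delta=\varepsilon^{1/12}$, so that $\delta\le m^{-10L}\le2^{-40}$. All matrices below are masked by $S$. Write $w_i$ for row $i$ of $M_1$ and $a_i$ for column $i$ of $M_2$.

We need one volume estimate. If $w$ is uniform on $[-1,1]^s$ inside a coordinate subspace of $\mathbb R^d$, then for every fixed $v$,
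$$\Pr\big(\operatorname{dist}(w,\mathbb Rv)\le r\big)\le\sqrt d\,r^{s-1}.\tag{1}$$
Indeed, after projecting $v$ onto the subspace, the event confines $w$ to a box with one side $2\sqrt s$ and $s-1$ sides $2r$.

**Step 1: Nearly parallel neurons are unlikely.** Consider only neurons with $e_i\ge1$. There are at most $e$ of them. Call such a neuron *degenerate* if $w_i$ lies within $\delta$ of $\mathbb Ru$, or of $\mathbb Rw_j$ for some $j<i$. Given $w_1,\dots,w_{i-1}$, this has probability at most $n\sqrt d\,\delta^{s_i-1}\le m\delta^{e_i}$ by (1). A union bound over sets of neurons shows that the degenerate neurons have total excess at least $e/2$ with probability at most
$$(2m)^e\delta^{e/2}\le\delta^{e/4}.\tag{2}$$
Fix $M_1$ outside this event, and fix $M_3,\dots,M_L$ arbitrarily. Only $M_2$ remains random.

**Step 2: Inputs that switch on the neurons in order.** Any two vectors among $u$ and the nondegenerate $w_i$ span a parallelogram of area at least $\delta^2$. For $\xi,\zeta\in\mathbb R^d$, define
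$$\pi(w)=(\langle w,\xi\rangle,\langle w,\zeta\rangle),\qquad [w,w']=\det(\pi(w),\pi(w')).$$
If $\xi,\zeta$ are independent standard Gaussians, then $[w,w']$ is the area spanned by $w,w'$ times the determinant of a standard Gaussian $2\times2$ matrix. That determinant has density $\frac12\exp(-|t|)$.

There are at most $n^2$ pairs. So with probability at least $1-\frac12-\frac29>0$, all of them have $|[w,w']|\ge\delta^2/(2n^2)$, and $\|\xi\|,\|\zeta\|\le3\sqrt d$. Fix such $\xi,\zeta$ and divide both by $6d$. Now all pairs satisfy $|[w,w']|\ge\delta^3$.

Let $P$ be the set of nondegenerate neurons with $[u,w_i]>0$. Exchanging $\xi$ and $\zeta$ if necessary, we may assume that
$$E:=\sum_{i\in P}e_i\ge e/4 .$$
The vectors $\pi(w_i)$, $i\in P$, lie in an open half-plane. Order them by increasing angle from $\pi(u)$, so that $i\prec j$ implies $[w_j,w_i]\le-\delta^3$.

The point $y_i=\langle w_i,\zeta\rangle\xi-\langle w_i,\xi\rangle\zeta$ has norm at most $1/2$ and satisfies $\langle w,y_i\rangle=[w,w_i]$ for all $w$. Let $Q_i$ be the axis-parallel cube of side $\delta^5$ centered at $y_i+\delta^4w_i/\|w_i\|$. Since $\delta\le\|w_i\|\le\sqrt d$, every $x\in Q_i$ has $\|x\|\le1$ and $\langle u,x\rangle\ge\delta^3/2$, and
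$$\langle w_i,x\rangle\ge\delta^5/2,\qquad\langle w_j,x\rangle<0\quad\text{for all }j\in P\text{ with }j\succ i.\tag{3}$$
Each coordinate of $2Tx$ is at least $\delta^3/(2\sqrt d)-\delta^4>0$. Hence $f^*(x)=Tx$ on $Q_i$.

**Step 3: The later layers cannot ignore these neurons.** The *pattern* at $x$ is the set of hidden neurons with positive preactivation. It determines diagonal $0/1$ matrices $D_1,\dots,D_{L-1}$. Put
$$G(x)=M_LD_{L-1}\cdots M_3D_2,\qquad J(x)=G(x)M_2D_1M_1,$$
with $G=I$ if $L=2$. Then
$$g_S(x)=J(x)x=G(x)\sum_{j=1}^n\sigma(\langle w_j,x\rangle)\,a_j.\tag{4}$$

Call $x\in Q_i$ *good* if $G(x)$ has an $e_i\times e_i$ minor of absolute value at least $\delta^{6e_i}$ whose columns correspond to retained entries of $a_i$. We claim that if $S$ is an $\varepsilon$-ticket, then at least half of $Q_i$ is good.

Proceeding layer by layer, any line splits into at most $m^L$ intervals of constant pattern. Apply this to the segments of $Q_i$ parallel to axis $k$. Outside a fraction $m^L\delta$ of $Q_i$, the point $x$ lies in such an interval of length at least $\delta^6$. On that interval $g_S-f^*$ is linear and bounded by $\varepsilon$. So column $k$ of $J(x)-T$ has norm at most $2\varepsilon/\delta^6=2\delta^6$.

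Since $dm^L\delta\le1/2$, at least half of $Q_i$ satisfies $\|J(x)-T\|\le2\sqrt d\,\delta^6\le\delta^4/4$. The least singular value of $T$ is $\delta^4/2$, and $\|M_2D_1M_1\|\le m$. At these points the $d$-th singular value of $G(x)$ is therefore at least $\delta^4/(4m)\ge\delta^5$.

Zeroing the $p_i$ columns that correspond to pruned entries of $a_i$ is a perturbation of rank at most $p_i$. It leaves at least $d-p_i\ge e_i$ singular values of size at least $\delta^5$. By the Cauchy–Binet formula, the squares of the remaining $e_i\times e_i$ minors sum to at least $\delta^{10e_i}$. There are at most $m^{2e_i}$ minors, and the claim follows.

**Step 4: A triangular system.** Draw independent uniform points $x_i\in Q_i$ for $i\in P$. By Step 3,
$$\Pr(S\text{ is a ticket})\le2^E\,\Pr(S\text{ is a ticket and every }x_i\text{ is good}).$$
We bound the last probability for each fixed choice of the points.

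Choose the rows and columns of one minor for each $i\in P$. There are at most $m^{2E}$ choices. Let $\tau\in[-1,1]^E$ list the entries of the vectors $a_i$ indexed by the chosen columns, and condition on all other entries of $M_2$.

Next we count the possible tuples of patterns at the points $x_i$ as $\tau$ varies. Once the patterns of earlier layers are fixed, the preactivations of the next layer at all these points are at most $m^2$ affine functions of $\tau$. They give at most $(m^2+1)^E\le m^{3E}$ patterns. So there are at most $m^{3LE}$ tuples in all.

Fix a tuple for which the chosen minors meet the bound of Step 3. This fixes every $G(x_i)$. By (4), the coordinates of the outputs $g_S(x_i)$ in the chosen rows are given by an affine map of $\tau$ into $\mathbb R^E$. By (3), this map is block triangular. Its $i$-th diagonal block is $\langle w_i,x_i\rangle$ times the chosen submatrix of $G(x_i)$. Its determinant thus has absolute value at least $(\delta^{11}/2)^E$.

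For $S$ to be a ticket, the image of $\tau$ must lie in a fixed cube of side $2\varepsilon$. As $\tau$ has density $2^{-E}$, this has probability at most $(2\delta)^E$. Multiplying the factors gives
$$\Pr(S\text{ is a ticket})\le\big(4m^{3L+2}\delta\big)^E\le\delta^{E/2}\le\delta^{e/8}.$$
Adding (2), the unconditional probability is at most $2\delta^{e/8}\le\delta^{e/10}=\varepsilon^{e/120}$. ∎

## 4 Strong Lottery Tickets of Prescribed Sparsity

We use the target class of [1] with equal widths:
$$\mathcal F=\big\{x\mapsto W_\ell\,\sigma(W_{\ell-1}\cdots\sigma(W_1x)):\ W_k\in\mathbb R^{d\times d},\ \|W_k\|\le1\big\}.$$
It contains $f^*$: take $W_1=T$ and all other matrices equal to $I$.

The random network has $2\ell$ layers, with widths
$$d,\ n,\ d+1,\ n,\ d+1,\ \dots,\ n,\ d .$$
Thus $m=(2\ell(d+1)-2)\,n$ and $\alpha^*m=(d-1)n$. For $\ell=1$ this is the architecture of [1].

Let $n(\alpha,\varepsilon)$ be the least $n$ such that, with probability at least $1/2$, every $f\in\mathcal F$ has an $\varepsilon$-ticket that prunes exactly $\lfloor\alpha m\rfloor$ weights. It is $\infty$ if there is no such $n$.

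**Theorem 3 (Sparsity thresholds).** *Fix $d\ge2$, $\ell\ge1$ and $\alpha\in(0,1)$, and let $\varepsilon\to0$.*

1. *If $\alpha>\alpha^*$, then $n(\alpha,\varepsilon)=\Theta(\log(1/\varepsilon))$.*
2. *If $\alpha<\alpha^*$, and either $\ell\ge2$ or $\alpha>\frac{d-3}{2d}$, then $n(\alpha,\varepsilon)=(1/\varepsilon)^{\Theta(1)}$.*
3. *If $\ell=1$ and $\alpha<\frac{d-3}{2d}$, then $n(\alpha,\varepsilon)=\infty$ for all sufficiently small $\varepsilon$.*

The upper bounds rest on three constructions.

**Theorem 4 (Dense tickets).** *Let $\eta,\varepsilon\in(0,1/4)$. In each case below, with at least the stated probability, every $f\in\mathcal F$ has an $\varepsilon$-ticket with sparsity in $[\alpha_0,\alpha_0+\eta]$. The constant $C$ is absolute.*

- *(a) $\alpha_0=\alpha^*$ and $n\ge C(d/\eta)^2\log\frac{\ell d}{\eta\varepsilon}$, with probability $1-\varepsilon$.*
- *(b) $\ell\ge2$, $\alpha_0=0$ and $n\ge Cd^6\eta^{-4}\varepsilon^{-2}\log\ell$, with probability $2/3$.*
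- *(c) $\ell=1$, $\alpha_0=\frac{\max\{d-3,0\}}{2d}$ and $n\ge C_{d,\eta}\,\varepsilon^{-10}$, with probability $2/3$.*

*Proof Idea.* In (a), the spare neuron carries a large multiple of $\|x\|_1$. Almost every later wide neuron is then linear or zero without any pruning, and a few neurons correct the resulting linear map by subset sums. In (b), the first two layers amplify the signal above the contribution of the unpruned neurons, and the next two scale it back. In (c), neurons with three inputs are grouped by direction and cancelled within each group. Appendix A gives the full proof.

### 4.1 Lower bound for two layers

**Theorem 5.** *Let $\ell=1$ and $\eta\in(0,1)$. For every $n\geq1$, each of the following holds with probability at least $3/4$.*

- *(a) Let $d\ge4$. If an $\varepsilon$-ticket for a linear map has at least $\eta n$ hidden neurons that each keep at least four inputs and one output, then $\varepsilon\ge\varepsilon_0(d,\eta)>0$.*
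- *(b) Let $d\ge d_0(\eta)$. If an $\varepsilon$-ticket for a linear map has at least $\eta n$ hidden neurons that each keep at least $\eta d$ inputs and $\eta d$ outputs, then $\varepsilon\ge(nd)^{1/3}$.*

The proof is in Appendix B. Part (b) shows that the obstruction is not confined to small errors. By Markov's inequality it applies, with $\eta=1-\sqrt{2\alpha}$, to every mask of sparsity at most $\alpha$, for any fixed $\alpha\in(0,1/2)$.

### 4.2 Proof of Theorem 3

*Lower bounds.* Taking $W_1=tI$ with $t\in[0,1]$, and all other matrices equal to $I$, gives at least $1/(3\varepsilon)$ targets that need distinct masks. Hence $2^m\ge1/(3\varepsilon)$, which is the lower bound in part 1. The lower bound in part 2 is Corollary 2 with $\eta=1-\alpha/\alpha^*$.

In part 3, at most $2\alpha dn$ weights are pruned. So at least a fraction $1-2\alpha d/(d-3)>0$ of the hidden neurons lose at most $d-4$ weights each, and Theorem 5(a) applies.

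*Upper bounds.* Take the relevant case of Theorem 4, so that $\alpha_0<\alpha$. Choose $\lambda\in(\max\{\alpha,1/2\},1)$ and $\beta\in(0,1)$ with $\alpha=\beta\alpha_0+(1-\beta)\lambda$. Choose $\eta<\min\{1/4,(1-\beta)(\lambda-1/2)\}$.

Apply Theorem 4 to the subnetwork formed by $\lfloor\beta n\rfloor$ neurons of each wide layer. It has $m'=(\beta+o(1))m$ weights. Prune all incoming weights of the other wide neurons, which removes $(m-m')/2$ weights. Their outgoing weights can now be kept or pruned without changing the function. We can therefore prune any integer number of weights between
$$(\alpha_0+\eta)m'+\tfrac12(m-m')\qquad\text{and}\qquad\alpha_0m'+(m-m').$$
For large $n$ this range contains $\lfloor\alpha m\rfloor$. ∎

### 4.3 Uniform tickets

Call a mask *$\gamma$-uniform* if every non-input neuron keeps at least a fraction $\gamma$ of its incoming weights. This includes masks in which all neurons keep exactly that fraction. For $\gamma=1/2$ it includes the pattern that keeps two of every four weights [12].

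**Corollary 3.** *Consider the architecture of [1], with $2\ell$ layers and widths $d,n,d,\dots,n,d$. Suppose that, with probability at least $1/2$, every $f\in\mathcal F$ has a $\gamma$-uniform $\varepsilon$-ticket.*

1. *If $\gamma d\ge2$ and $\varepsilon\le2^{-960\ell/\gamma^2}$, then $m\ge(1/\varepsilon)^{1/(240\ell)}$.*
2. *If $\ell=1$ and $\gamma d\ge4$, then $\varepsilon\ge\varepsilon_0(d,\gamma)$, whatever the width. If moreover $d\ge d_0(\gamma/2)$, then $\varepsilon\ge(nd)^{1/3}$.*

*Proof.* Here $m=2\ell nd$. Neuron $i$ of the first hidden layer keeps $t_i=d-p_i$ outputs, and $\sum_it_i\ge\gamma nd$. Since $e_i\ge\min\{\gamma d/2,t_i\}\ge\gamma t_i/2$, we get $e(S)\ge\gamma^2m/(4\ell)$. If part 1 failed, Theorem 2 would bound the success probability by $2^m\varepsilon^{\gamma^2m/(480\ell)}\le2^{-m}<1/2$.

For part 2, at least $\gamma n$ neurons have $t_i\ge1$, and at least $\gamma n/2$ have $t_i\ge\gamma d/2$. Apply Theorem 5. ∎

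## 5 Conclusions

The entropy of a mask does not by itself determine the cost of a strong lottery ticket. Logarithmic width requires pruning about $d-1$ weights per first-layer neuron, and in the architecture of Section 4 this is also enough, at every depth. The RFSS theorem extends to all densities below one, but the corresponding statement for networks stops at $1-\alpha^*$.

Three questions remain open: the exponent in the polynomial phase, the behavior at the thresholds themselves, and the threshold for $\ell\ge2$ without the spare neuron. Corollary 2 applies in the last case, but our constructions do not.

## 6 Limitations and Impact

**Limitations.** As in [1], the networks have no biases and the error is measured in the worst case over the unit ball. The constants in Theorem 2 are large, so its consequences are asymptotic in $\varepsilon$. Theorem 5, unlike Theorem 2, uses the unit scale of the weights. Corollary 3 uses the narrow layers of the architecture, and it does not concern formats that only bound the fan-in from above.

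**Impact.** The results are theoretical. They show that fixing a sparsity pattern in advance can exclude every accurate subnetwork, even when exponentially many masks remain.

## A Proof of Theorem 4

**Lemma 1.** *There is an absolute constant $c_0>0$ with the following property. Let $N\ge1/c_0$, and let $X_1,\dots,X_N$ be independent copies of $a\sigma(w)$, where $a,w$ are independent and Uniform$[-1,1]$. With probability at least $1-e^{-c_0N}$, every $z$ with $|z|\le c_0N$ lies within $e^{-c_0N}$ of a subset sum.*

*Proof.* Lueker's theorem [7], in the form of [5, Corollary 2], states that $C\ln(2/\theta)$ such samples suffice, with probability $1-\theta$, for their subset sums to approximate all of $[-1,1]$ within $\theta$. Apply it to half of the samples. Except with exponentially small probability, the other half contains $\Omega(N)$ samples in each of $[1/2,1]$ and $[-1,-1/2]$. Subtracting these one at a time brings $z$ into $[-1,1]$. ∎

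### A.1 Part (a)

A *block* consists of a wide layer with its incoming and outgoing weights. Put
$$N=\Big\lfloor\frac{\eta n}{8d}\Big\rfloor,\qquad\theta=e^{-c_0N},\qquad K=\frac{16\sqrt d}\eta .$$
The hypothesis on $n$ gives $K\le c_0N/2$.

**Step 1: The fixed part of the mask.** In each block, reserve $N$ *tuning* neurons for each input coordinate, and let them keep only that input. They number at most $\eta n/4$. All other wide neurons are *ordinary* and keep all their outputs.

In block 1, each ordinary neuron keeps only its first input. We have $\sigma(wt)=\sigma(w)\sigma(t)+\sigma(-w)\sigma(-t)$. So these neurons together compute $B_1y$ for a matrix $B_1$, where $y=(\sigma(x),\sigma(-x))$.

In block $k\ge2$, *erase* each ordinary neuron whose last input weight satisfies $|w_{d+1}|\le\eta/4$, by pruning all its inputs. Leave the other ordinary neurons untouched. On the cone
$$\mathcal K=\{y=(h,z)\in\mathbb R_+^d\times\mathbb R_+:\ \|h\|_1\le\eta z/4\},$$
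an ordinary neuron then outputs $\mathbf 1\{w_{d+1}>\eta/4\}\langle w,y\rangle$. So on $\mathcal K$ these neurons together compute a linear map $B_ky$.

Each entry of each $B_k$ is a sum of at most $n$ independent centered variables bounded by $1$. By Hoeffding's inequality, its absolute value exceeds $c_0N/2$ with probability at most $2\exp(-c_0^2N^2/(8n))$. By a Chernoff bound, a block has more than $\eta n/2$ erased neurons with probability at most $e^{-\eta n/12}$.

**Step 2: Tuning.** For each block, output and input coordinate, apply Lemma 1 to the products $a\sigma(w)$ of the corresponding tuning neurons. In block 1, also apply it to the products $a\sigma(-w)$. The nonzero terms of these two families belong to different neurons, so their subsets can be chosen separately.

There are $O(\ell d^2)$ events in total. For large $C$, they all hold with probability at least $1-\varepsilon$. Now let $U$ be any matrix with entries at most $c_0N/2$ in absolute value. By pruning outputs of tuning neurons we can approximate each entry of $U-B_k$ within $\theta$. Block $k$ then computes $(U+R)y$ with $\|R\|\le2d\theta$, provided that $y\in\mathcal K$ when $k\ge2$.

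**Step 3: The approximation.** If $\ell=1$, choose $U_1y=W_1x$. Otherwise choose
$$U_1y=(W_1x,\,K\|x\|_1),\qquad U_k(h,z)=(W_kh,\,z)\ \ (1<k<\ell),\qquad U_\ell(h,z)=W_\ell h .$$
By homogeneity we may assume $\|x\|=1$. The ideal state after block $k<\ell$ and its ReLU is $(h_k,K\|x\|_1)$, where $h_k$ is the hidden state of the target and $\|h_k\|\le1$. Let $\Delta_k$ be the distance between the actual and ideal states, and let $\Delta_\ell$ be the output error. Then $\Delta_1\le2d\theta$.

If $k<\ell$ and $\Delta_k\le1$, the actual state $(h,z)$ is nonnegative, with $\|h\|_1\le2\sqrt d$ and $z\ge K/2$. It thus lies in $\mathcal K$, and its norm is at most $2K\sqrt d$. As $\|U_{k+1}\|\le1$, we obtain $\Delta_{k+1}\le\Delta_k+64d^2\theta/\eta$. By induction,
$$\Delta_\ell\le64\ell d^2\theta/\eta\le\varepsilon.$$

Exactly $(d-1)n=\alpha^*m$ weights of $M_1$ are pruned. Every other pruned weight is incident to a tuning or erased neuron, and there are at most $\eta m$ such weights. ∎

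### A.2 Part (b)

Use the same construction, but leave the ordinary neurons of block 1 unpruned. The sparsity is now at most $\eta$. These neurons contribute $Z(x)=\sum_ia_i\sigma(\langle w_i,x\rangle)$.

The contraction principle [19, Theorem 4.12] states that applying $1$-Lipschitz functions that vanish at $0$ at most doubles the expected supremum of the absolute value of a Rademacher sum. Using the signs of the $a_{ji}$ as Rademacher variables, it gives $\mathbb E\sup_{\|x\|\le1}|Z_j(x)|\le2\sqrt{nd}$. So, with probability at least $3/4$,
$$\sup_{\|x\|\le1}\|Z(x)\|\le8(d+1)\sqrt{nd}.$$
The events needed from part (a) fail with probability at most $1/12$.

Let $\Lambda=c_0N/(2K)\ge1$. Tune block 1 to $\Lambda U_1$, taking $B_1=0$, and tune block 2 to $U_2/\Lambda$. After division by $\Lambda$, the first state has error at most
$$\frac{2d\theta+8(d+1)\sqrt{nd}}{\Lambda}=O\Big(\frac{d^3}{\eta^2\sqrt n}\Big),$$
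which is at most $\varepsilon/2$ for large $C$. Since $\mathcal K$ is a cone, Step 3 applies to this rescaled state with $\Lambda\theta$ in place of $\theta$. The remaining blocks add at most $64\ell d^2\Lambda\theta/\eta\le\varepsilon/2$. ∎

### A.3 Part (c)

**Lemma 2.** *Let $(a_i,w_i)$, $i\le n$, be independent and uniform on $[-1,1]\times[-1,1]^3$. With probability $1-o(1)$ there is a set $P$ of $o(n)$ indices such that*
$$\sup_{\|x\|\le1}\Big|\sum_{i\notin P}a_i|\langle w_i,x\rangle|\Big|\le n^{-1/10}.$$

*Proof.* Call an event *likely* if it fails with probability $\exp(-n^{\Omega(1)})$.

Write $w_i=\rho_i\omega_i$, where $\rho_i$ is the coordinate of largest absolute value. Then $\omega_i$ is uniform on three faces of the cube. It is independent of $b_i=a_i|\rho_i|$, which has density $\frac34(1-b^2)$ on $[-1,1]$. The $i$-th summand equals $b_i|\langle\omega_i,x\rangle|$.

Divide each face into $q^2$ equal squares, where $q=\lceil n^{0.46}\rceil$, and put $\mu=n/(3q^2)=\Theta(n^{0.08})$. It is likely that every square receives between $\mu/2$ and $2\mu$ indices. Condition on such an assignment. In a square $Q$ with center $\omega_Q$, write $\omega_i=\omega_Q+\xi_i/q$, where $\xi_i$ is uniform on $[-1,1]^2$ in the coordinates of the face. Put $V_i=b_i(1,\xi_i)\in\mathbb R^3$.

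**Step 1: Cancellation in one square.** We show that it is likely that some set $P_Q$ of at most $\mu^{0.9}$ indices satisfies
$$\Big\|\sum_{i\in Q\setminus P_Q}V_i\Big\|_\infty\le n^{-2}.\tag{5}$$
Reserve $\lfloor\mu^{0.9}\rfloor$ indices, and let $-z$ be the sum of the other $V_i$. It is likely that $\|z\|_\infty\le\mu^{0.6}$. It suffices to approximate $z$ by a subset sum of the reserved vectors.

Let $\mathcal C=[-1/8,1/8]^3$. The density of $V_i$ is bounded below on both cubes $\pm(3/8,0,0)+\mathcal C$. So the sum of two such vectors has density bounded below on $\mathcal C$. By pairing and rejection sampling, it is likely that we obtain $\Omega(\mu^{0.9})$ disjoint pair sums that are independent and uniform on $\mathcal C$. Split them into two halves.

It is likely that, for each of the eight sign patterns, the first half has $\Omega(\mu^{0.9})$ vectors with those signs and with all coordinates at least $1/16$ in absolute value. Starting from $z$, repeatedly subtract such a vector whose signs match those of the residual. After at most $16\mu^{0.6}$ steps the residual $z'$ lies in $\mathcal C$.

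From the second half, form $\lfloor\mu^{0.1}\rfloor$ disjoint trials, each with $200$ groups of $r=\lfloor\mu^{0.7}\rfloor$ vectors. In one trial, let $Y$ count the choices of one vector per group whose sum is within $n^{-2}$ of $z'$ in the sup norm. Then $\mathbb EY=\Theta(r^{200}n^{-6})\to\infty$.

Given the vectors of one choice, any other choice contains a fresh vector, and so succeeds with probability $O(n^{-6})$. Hence $\mathbb EY^2\le\mathbb EY\,(1+O(\mathbb EY))$, and $\Pr(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2=\Omega(1)$. It is therefore likely that some trial succeeds, which gives (5).

**Step 2: Summing over the squares.** Let $P_Q$ be the first set of size at most $\mu^{0.9}$ that satisfies (5), in a fixed order of the sets. Put
$$F_Q(x)=\sum_{i\in Q\setminus P_Q}b_i|\langle\omega_i,x\rangle|,$$
with $F_Q=0$ if there is no such set. Negating all the $b_i$ in $Q$ leaves $P_Q$ unchanged. So the $F_Q$ are independent and symmetric.

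Fix $x$ with $\|x\|\le1$. If $\langle\cdot,x\rangle$ does not change sign on $Q$, then (5) gives $|F_Q(x)|\le4n^{-2}$. These squares contribute $O(1/n)$ in total.

The sign changes on at most $6q$ squares. On each of them $|\langle\omega_i,x\rangle|\le3/q$, so $|F_Q(x)|\le6\mu/q$. By Hoeffding's inequality, their sum exceeds $\frac12n^{-1/10}$ in absolute value with probability at most
$$2\exp\big(-\Omega(n^{-1/5}q/\mu^2)\big)=\exp\big(-\Omega(n^{1/10})\big).$$

The function $\sum_QF_Q$ is $\sqrt3\,n$-Lipschitz, so a union bound over an $n^{-2}$-net of the ball gives the uniform estimate. Finally, $P=\bigcup_QP_Q$ has at most $n\mu^{-0.1}=o(n)$ elements. ∎

We now prove (c). Reserve tuning neurons as in (a), and let each ordinary neuron keep its first three inputs. If $d=2$, add an imaginary third input with fresh random weights and evaluate it at zero. For each output, apply Lemma 2 to the ordinary neurons and prune the connections indexed by $P$.

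Since $\sigma(t)=(|t|+t)/2$, the ordinary neurons now compute a linear map up to error $O(\sqrt d\,n^{-1/10})$. The coefficients of this map are of the form $\frac12\sum_{i\notin P}a_iw_i$. With probability $1-o(1)$ they are $o(n)$, by Hoeffding's inequality and $|P|=o(n)$.

The tuning neurons can therefore turn this linear map into $W_1$, as in Step 2 of (a). The total error is $O(\sqrt d\,n^{-1/10})+2d\theta\le\varepsilon$. The number of pruned weights is between $\alpha_0m$ and $(\alpha_0+\eta/4+o(1))m$. ∎

## B Proof of Theorem 5

Let $S$ be an $\varepsilon$-ticket for a linear map, with masked rows $w_j$ and masked columns $a_j$. Omit the neurons with $w_j=0$, and put $v_j=w_j/\|w_j\|$ and $b_j=\|w_j\|a_j$. Then
$$F(x):=g_S(x)+g_S(-x)=\sum_jb_j|\langle v_j,x\rangle|\qquad\text{satisfies}\qquad\|F(x)\|\le2\varepsilon\|x\|.\tag{6}$$

In each part we define *bad* neurons from the unpruned weights, so that each neuron is bad with probability at most $\eta/8$. By Markov's inequality, with probability at least $3/4$ there are at most $\eta n/2$ bad neurons. On this event, every mask in the statement has a set $I$ of at least $\eta n/2$ neurons that meet its condition and are not bad. A *restriction* of a vector is obtained by zeroing some of its coordinates.

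### B.1 Part (a)

Constants may depend on $d$ and $\eta$. Let $h=cn^{-1/3}$. Call neuron $i$ bad if either of the following holds:

- one of its weights is smaller than $c$ in absolute value;
- a restriction of its row to at least four coordinates lies within $2\sqrt d\,h$ of the line spanned by a restriction of another row.

By (1), this has probability at most $2dc+4^dn\sqrt d\,(2\sqrt d\,h)^3$, which is at most $\eta/8$ for small $c$. For $i\in I$ and $j\ne i$ we then have $\|v_i\pm v_j\|>2h$.

Some output is connected to a subset $I'\subseteq I$ of at least $\eta n/(2d)$ neurons. Restrict (6) to that output. The $b_j$ are now scalars, and $|b_i|\ge c^2$ for $i\in I'$.

Fix a smooth even function $\chi$ on $\mathbb R^d$, supported in the open unit ball, with $\chi(0)=1$. On the unit sphere, with its uniform probability measure, define
$$\varphi(v)=\sum_{i\in I'}\operatorname{sign}(b_i)\Big[\chi\Big(\frac{v-v_i}h\Big)+\chi\Big(\frac{v+v_i}h\Big)\Big].$$
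This function is even. It equals $\operatorname{sign}(b_j)$ at $v_j$ for $j\in I'$, and it vanishes at every other $v_j$. The bumps have disjoint supports, so the spherical Laplacian $\Delta$ satisfies
$$\|\varphi\|_2^2\le Cnh^{d-1},\qquad\|\Delta^d\varphi\|_2^2\le Cnh^{d-1-4d}.$$

We use the following classical fact [15; 18, Section 3.4]. The transform $\psi\mapsto\int|\langle\cdot,x\rangle|\,\psi(x)\,dx$ multiplies spherical harmonics of even degree $k$ by a number $\lambda_k$ with $|\lambda_k|\ge c_d(1+k)^{-(d+2)/2}$.

Expand $\varphi=\sum_{k\text{ even}}\varphi_k$ in spherical harmonics and put $\psi=\sum_k\varphi_k/\lambda_k$. The eigenvalue of $-\Delta$ in degree $k$ is at least $k^2$, and $(1+k)^{d+2}\le Ch^{-d-2}(1+(hk)^{4d})$. Hence
$$\|\psi\|_2^2\le Ch^{-d-2}\big(\|\varphi\|_2^2+h^{4d}\|\Delta^d\varphi\|_2^2\big)\le C'nh^{-3}=C''n^2.$$
The transform of $\psi$ equals $\varphi$ in $L^2$, and hence everywhere, since both are continuous. By (6),
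$$\frac{c^2\eta n}{2d}\le\sum_{i\in I'}|b_i|=\sum_jb_j\varphi(v_j)=\int F\psi\le2\varepsilon\sqrt{C''}\,n .$$
Dividing by $n$ gives a positive lower bound on $\varepsilon$ that does not depend on $n$. ∎

### B.2 Part (b)

Constants now depend only on $\eta$, and $d$ is large. Let $h=cn^{-2/(\eta d)}$. Call neuron $i$ bad if either of the following holds:

- a restriction of its row or column to at least $\eta d$ coordinates has norm at most $c\sqrt d$;
- a restriction of its row to at least $\eta d$ coordinates lies within $h\sqrt d$ of the line spanned by a restriction of another row.

A ball of radius $r$ in $\mathbb R^p$ has volume at most $(5r/\sqrt p)^p$. Use such a ball as the cross-section in the proof of (1). For $s\ge\eta d$ and $t\le1/C$ this gives
$$\Pr\big(\operatorname{dist}(w,\mathbb Rv)\le t\sqrt d\big)\le\sqrt d\,(Ct)^{\eta d/2}.$$
So a neuron is bad with probability at most $2\cdot4^d\sqrt d\,(Cc)^{\eta d/2}$, which is at most $\eta/8$ for small $c$. For $i\in I$ and $j\ne i$ we have
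$$\|b_i\|\ge c^2d,\qquad|\langle v_i,v_j\rangle|\le e^{-h^2/2}.$$
Also $\|b_j\|\le d$ for every $j$.

Let $X$ be a standard Gaussian vector. For unit vectors $v,v'$ with inner product $t$,
$$\mathbb E\,|\langle v,X\rangle||\langle v',X\rangle|=\tfrac2\pi\big(t\arcsin t+\sqrt{1-t^2}\big)=\sum_{k\ge0}\kappa_kt^{2k}.$$
The second derivative of this function is $\frac2\pi(1-t^2)^{-1/2}$. It follows that all $\kappa_k$ are positive and that $\kappa_k=\Theta(k^{-5/2})$. By (6),
$$4\varepsilon^2d\ge\mathbb E\|F(X)\|^2=\sum_k\kappa_k\sum_{i,j}\langle b_i,b_j\rangle\langle v_i,v_j\rangle^{2k}.$$

Each inner sum is the squared norm of $\sum_jb_j\otimes v_j^{\otimes2k}$, so it is nonnegative. For the same reason, its part with $i,j\notin I$ is nonnegative. The diagonal terms with $i\in I$ add up to at least $\eta nc^4d^2/2$. The remaining terms have total absolute value at most $n^2d^2e^{-kh^2}$.

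Thus the inner sum is $\Omega(nd^2)$ for all $k\ge k_0=C'h^{-2}\log(nd)$. Summing over these $k$ gives
$$\varepsilon^2=\Omega\big(nd\,k_0^{-3/2}\big)=\Omega\Big(\frac{nd\cdot n^{-6/(\eta d)}}{\log^{3/2}(nd)}\Big).$$
For $d\ge d_0(\eta)$, this is at least $(nd)^{2/3}$ for every $n\geq1$. ∎
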